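# An Exact Slider for Large Generic Interactions and Its Quantization by the Jones Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic Entanglement (IE) approximates the density of states of a spin system by mixing a classical and an isotropic convolution with a weight $p$, the slider. We ask which positions an exact slider can take. For generic terms that act on large private spaces and overlap in pairs on fixed sites, we find all limiting mixed moments. They are polynomials in one slider for each overlap, and for two terms IE is the chord of these polynomials. When the terms have atomless spectral laws, these mixed moments come from operators and a state if and only if every slider lies in $[0,\frac14]$ or equals $1/(4\cos^2\frac\pi h)$ for an integer $h\ge3$. For two terms with eigenvalues $\pm1$ in equal proportion, the atoms at $-2,0,2$ have total mass $2\sqrt p-1$ when $h$ is odd and vanish at every other allowed $p$.

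## I. A slider that cannot slide (above one quarter).

Movassagh and Edelman [1] approximate the density of states (DOS) of a spin system by
$$d\nu^{IE}=p\,d\nu^{c}+(1-p)\,d\nu^{iso}.\tag{1}$$
The classical law $\nu^c$ treats the summands as independent, the isotropic law $\nu^{iso}$ rotates one of them by a Haar matrix, and $p$ is fitted to the fourth moment. Their Slider Theorem gives $0\le p\le1$. Is $p$ the shadow of a parameter that governs *all* moments? If so, can that parameter be anywhere in $[0,1]$?

An example shows what happens. Take two large generic terms, each with half its eigenvalues $+1$ and half $-1$, that share one site. The theorems below give the following limits. "Atoms" is the total mass at $-2,0,2$.

| Shared site | $p$ | 8th moment | IE value | Atoms | IE value |
|---|---|---|---|---|---|
| none | $1$ | $128$ | $128$ | $1$ | $1$ |
| Ising anyon | $1/2$ | $98.25$ | $99$ | $0$ | $0.5$ |
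| Fibonacci anyon | $0.382$ | $91.50$ | $92.15$ | $\sqrt5-2$ | $0.382$ |
| qubit | $1/4$ | $84.03$ | $84.5$ | $0$ | $0.25$ |
| qudit, $d\to\infty$ | $0$ | $70$ | $70$ | $0$ | $0$ |

In the limit of large terms we show that 1) an exact slider exists, and equals the inverse square of the quantum dimension of the shared site, 2) for atomless spectral laws its allowed positions are exactly
$$\mathcal J=\left[0,\tfrac14\right]\cup\left\{\frac1{4\cos^2(\pi/h)}:h=3,4,5,\dots\right\},$$
the reciprocals of the Jones indices, and 3) the DOS of the example detects the parity of $h$.

## II. Physical setting and problem formulation.

When all dimensions grow, generic terms become free if they overlap and independent if they do not [2]. This is $\varepsilon$-independence [3], in which each pair sits at an end of the slider. Positions in between are known for Gaussian-type variables [4] and from other constructions, such as $t$-freeness [5]. There the parameter moves continuously. Inequalities comparing the classical sum with free and quantum sums are given in [6]. Overlaps of fixed dimension appear in [7], for the marginals of one Wishart matrix.

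The work closest to ours concerns loop models. Guionnet, Jones and Shlyakhtenko built Gaussian matrix models on weighted graphs. Curran, Jones and Shlyakhtenko then realized the meander polynomials [8] as moments whenever the squared loop weight is a Jones index [9]. Our existence proof adapts this idea, and Pasquier's summation over heights [10], to any number of terms with arbitrary spectra. The converse needs a different argument, because no subfactor or planar algebra is given. The Temperley–Lieb form must be recovered from words in two self-adjoint operators.

*Qudits.—*The basic model is $H=H_1+\dots+H_M$ on
$$\mathbb C^n\otimes\mathbb C^d\otimes\mathbb C^n\otimes\cdots\otimes\mathbb C^d\otimes\mathbb C^n .$$
The term $H_i$ acts on the $i$-th copy of $\mathbb C^n$, its private space, and on the adjacent qudits. The terms have independent Haar unitary eigenvectors. Their eigenvalue distributions tend to compactly supported laws $\mu_i$ as $n\to\infty$, while $d$ and $M$ stay fixed.

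*General sites.—*For each pair $\{i,j\}$ take a locally finite bipartite multigraph $\Gamma_{ij}$, each edge of which has an $i$-end and a $j$-end. Give its vertices positive weights with
$$\sum_{\text{edges at }v}w(\text{other end})=\delta_{ij}\,w(v).\tag{2}$$
We call $\delta_{ij}>0$ the quantum dimension of the overlap.

A configuration $e=(e_{ij})$ selects an edge of each graph. For a term $i$, let $u_i(e)$ be the tuple of $i$-ends of the edges $(e_{ij})_{j\ne i}$, and call the other ends the far ends. The weight of a tuple is the product of its weights. The Hilbert space is
$$\bigoplus_e\bigotimes_iV_{i,u_i(e)},\qquad \dim V_{i,u}=\lceil n\,w(u)\rceil .$$

For a tuple $v$, let $W_{i,v}$ be the direct sum of the spaces $V_{i,u}$ over all choices of $(e_{ij})_{j\ne i}$ with far ends $v$. The term $H_i$ acts on each $W_{i,v}$ as $U\Lambda U^*$, and leaves the other edges and private spaces alone. All the $U$ are independent Haar unitaries. The $\Lambda$ are deterministic, real, diagonal and uniformly bounded, with eigenvalue distributions tending to $\mu_i$.

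With $\Pi_e$ the projection on the summand $e$, we use the states
$$\tau_{n,e}(X)=\operatorname{Tr}(\Pi_eX)/\operatorname{Tr}\Pi_e .$$
For finite graphs the normalized trace is a convex combination of these.

- A qudit is a pair of vertices of weight one joined by $d$ edges, so $\delta=d$. Disjoint terms have $d=1$.
- For $\delta=2\cos(\pi/h)$, take the path $1,\dots,h-1$ with $w_0=0$, $w_1=1$ and $w_{j+1}=\delta w_j-w_{j-1}$. Then $w_h=0$. The cases $h=4,5$ are the fusion rules of the Ising and Fibonacci anyons.
- For $\delta\ge2$, take the half-line with the same recursion, and write $h=\infty$. Here $w_j\ge j$.

## III. The exact slider.

Consider a word $x_1\cdots x_k$ in which each letter is a polynomial in one of the $H_i$. We call $i$ the colour of the letter. A partition $\pi$ of the positions is *admissible* if each block has one colour and no two blocks of the same colour cross. Let $\kappa_\pi$ be the product over blocks of the free cumulants of their letters, computed from the $\mu_i$ [11]. Let $\pi_{ij}$ be the restriction of $\pi$ to the colours $i,j$.

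Regard a partition $\sigma$ of $m$ ordered points as the permutation that cycles each block in increasing order. With $\gamma=(1\,2\cdots m)$ and $\#$ counting cycles, its genus is defined by
$$2g(\sigma)=m+1-\#\sigma-\#(\sigma^{-1}\gamma),\qquad g(\emptyset)=0 .$$
The genus is a nonnegative integer and vanishes exactly when $\sigma$ is noncrossing. For real numbers $p_{ij}$, with $0^0=1$, put
$$\tau(x_1\cdots x_k)=\sum_{\pi\text{ admissible}}\kappa_\pi\prod_{i<j}p_{ij}^{\,g(\pi_{ij})}.\tag{3}$$

**(The Exact Slider Theorem)** *In each model of Section II and for every $e$, the mixed moments in $\tau_{n,e}$ converge, in mean and almost surely, to Eq. 3 with $p_{ij}=\delta_{ij}^{-2}$.*

Thus a site enters only through its quantum dimension. A pair is free at $p_{ij}=0$ and independent at $p_{ij}=1$. For two terms, $p_{12}$ is the limit of the weight fitted in Eq. 1 (Section VII).

Eq. 3 makes sense for all real sliders. Call $(p_{ij})$ *realizable* for the laws $(\mu_i)$ if some bounded self-adjoint operators $H_i$ and some state satisfy Eq. 3. No tensor structure or matrix model is assumed.

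**(The Quantization Theorem)** *If every $p_{ij}$ lies in $\mathcal J$, then $(p_{ij})$ is realizable for all compactly supported laws. Conversely, if $(p_{ij})$ is realizable and $\mu_i,\mu_j$ have no atoms, then $p_{ij}\in\mathcal J$.*

The converse covers Gaussian and full-rank Wishart terms. For them no exact slider lies strictly between $\frac12$ and $1$.

**(The Atom Theorem)** *Let $M=2$ and $p=p_{12}\in\mathcal J$, and let both laws be uniform on $\{-1,1\}$. The law of $H_1+H_2$ under Eq. 3 gives the points $-2,0,2$ the masses $\lambda/4,\lambda/2,\lambda/4$, where*
$$\lambda=\begin{cases}2\sqrt p-1&\text{if }p=1/(4\cos^2\frac\pi h)\text{ with }h\text{ odd},\\0&\text{otherwise.}\end{cases}$$

The next three sections prove these theorems in order.

## IV. Heights and loops.

*Averaging the eigenvectors.—*Expand $\operatorname{Tr}(\Pi_ex_1\cdots x_k)$ over the configurations in the gaps between letters, starting and ending at $e$. A letter of colour $i$ can change only the edges $e_{ij}$, and it keeps their far ends. The sum is finite. Each summand is a product of $M$ independent traces, one for each colour.

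We use the leading order of the Weingarten calculus [11,12]. If $X_1,\dots,X_m$ are polynomials in a matrix $U\Lambda U^*$ of size $D$, then
$$\mathbb E\prod_t(X_t)_{a_tb_t}=\sum_{\sigma\in S_m}D^{\#\sigma-m}\,(\kappa_\sigma+o(1))\prod_t\mathbf 1[b_t=a_{\sigma(t)}],$$
where the errors do not depend on the indices. Apply this on each $W_{i,v}$. By Eq. 2 its dimension is asymptotic to $n\Delta_iw(v)$, where $\Delta_i=\prod_{j\ne i}\delta_{ij}$.

Suppose there are $m$ letters of colour $i$. A permutation $\sigma$ of them contributes only under the following *matching condition*: the edges $e_{ij}$ just after the letter $t$ equal those just before the letter $\sigma(t)$. Each cycle $C$ of $\sigma^{-1}\gamma$ then carries a free index in some space $V_{i,u_C}$. The resulting power of $n$ is $1-2g$, where $2g=m+1-\#\sigma-\#(\sigma^{-1}\gamma)$. Hence only noncrossing partitions $\pi_i$ survive [11], each with the contribution
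$$n\,\kappa_{\pi_i}\prod_{B\in\pi_i}\big(\Delta_iw(v_B)\big)^{1-|B|}\prod_Cw(u_C).\tag{4}$$
Here $v_B$ is the tuple of far ends at the letters of $B$. An absent colour contributes $n\,w(u_i(e))$.

Fix the admissible partition $\pi=\bigcup_i\pi_i$. Both the weights in Eq. 4 and the matching conditions factor over pairs $\{i,j\}$. It suffices to show that the sum for one pair is
$$w\,w'\,\delta^{-2g(\pi_{ij})},\tag{5}$$
where $\delta=\delta_{ij}$ and $w,w'$ are the weights at the ends of the initial edge. Dividing by $\operatorname{Tr}\Pi_e$ then removes $n^M$ and all the factors $ww'$.

*Summing the heights.—*Delete the letters of other colours. Insert identity letters as singleton blocks until the colours $i,j$ alternate cyclically, with $m\ge1$ letters of each. This changes neither the sum nor the genus.

Draw the letters as $2m$ arcs of the equator of a sphere, and the gaps as the points between them. Each gap is labelled by an edge of $\Gamma_{ij}$. Label each arc by the vertex that its letter keeps fixed. Join the gap after $t$ to the gap before $\pi(t)$, in the north for colour $i$ and in the south for colour $j$. The curves do not cross, and they close into $\ell=\#(\pi_{ij}^{-1}\gamma)$ loops.

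The northern faces correspond to the blocks $B$ and cycles $C$ in Eq. 4 for colour $i$. The southern faces correspond to those for colour $j$. The weight of a labelling is therefore
$$\delta^{\#\pi_{ij}-2m}\,\frac{\prod_{\text{faces}}w}{\prod_{\text{arcs}}w}.$$

The loops cut the sphere into $\ell+1$ regions, whose adjacency graph is a tree. The matching conditions say that each loop carries one edge of $\Gamma_{ij}$, and that the two regions beside it carry the ends of that edge. A region with $b$ boundary loops has Euler characteristic $\#\text{faces}-\#\text{arcs}=2-b$, so it has weight $w^{2-b}$.

Sum over the label of a leaf of the tree. By Eq. 2 this gives $\delta$ times the vertex weight of its neighbour. That is $\delta$ times the weight of the tree with the leaf removed. After $\ell-1$ such steps only the loop through the initial gap remains, with weight $ww'$. The total exponent of $\delta$ is $\#\pi_{ij}-2m+\ell-1=-2g(\pi_{ij})$. This proves Eq. 5, and with it convergence in mean.

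Each trace in the expansion, divided by $n$, is an $O(n^{-1/2})$-Lipschitz function of finitely many Haar unitaries in the Hilbert–Schmidt metric. Concentration of measure [13] gives almost sure convergence. ∎

## V. The forbidden positions.

*Sufficiency.—*The paths of Section II supply every $\delta=p^{-1/2}$ with $0\ne p\in\mathcal J$. The corresponding $\tau$ is a limit of states, so it is positive. It also satisfies $\tau(Y^*H_i^2Y)\le C\,\tau(Y^*Y)$ with $C$ independent of the sliders. Both properties persist as any $p_{ij}\to0$. The GNS construction gives the required bounded operators.

For necessity, restrict to one pair $A=H_i$, $B=H_j$ with atomless laws and slider $p$. Call their colours red and blue.

*Isolating one diagram.—*Eq. 3 is cyclically invariant, so in the GNS representation $\tau$ is a trace. Bounded approximation in $L^2$ extends Eq. 3 to letters that are bounded Borel functions of $A$ or $B$. For each $r$ we can thus use spectral projections $P_1,\dots,P_r$ of $A$ that have trace $1/r$ and sum to one. Choose $Q_1,\dots,Q_r$ likewise for $B$.

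A *diagram* $D$ is an admissible partition into pairs, which we call chords. Give each chord a label $s\in\{1,\dots,r\}$, and put $P_s$ or $Q_s$ at both of its ends according to its colour. We claim that
$$\lim_{r\to\infty}\sum_{\text{labels}}\tau(\text{word})=p^{g(D)}.\tag{6}$$

Let $\rho$ be the red pairing and $\sigma$ a noncrossing partition of the red positions. The product of traces over the blocks of $\sigma$ is $r^{-\#\sigma}$ if the labels are constant on those blocks, and zero otherwise. Its sum over the red labels is $r^{\#(\sigma\vee\rho)-\#\sigma}$, with the join taken among all partitions. This tends to $\mathbf 1[\sigma\ge\rho]$. By Möbius inversion on noncrossing partitions,
$$\sum_{\text{red labels}}\kappa_\pi\longrightarrow\sum_{\rho\le\sigma\le\pi}\operatorname{M\ddot ob}(\sigma,\pi)=\mathbf 1[\pi=\rho].$$
The same holds for blue, and Eq. 6 follows.

*A positive matrix.—*A *half diagram* is a sequence of moves. Each move either opens a chord of one colour or closes the newest open chord of one colour. Suppose $F$ ends with $k$ red chords open and no blue ones. For labels $s\in\{1,\dots,r\}^k$ on the open chords, let $X_F(s)$ be its word summed over the labels of the closed chords.

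The matrix $\sum_s\tau(X_F(s)X_{F'}(s)^*)$, indexed by such half diagrams, is positive semidefinite. Let $FF'^*$ be the diagram made of $F$ followed by the mirror image of $F'$, with the open chords joined. By Eq. 6,
$$\big(p^{\,g(FF'^*)}\big)_{F,F'}\ \text{ is positive semidefinite.}\tag{7}$$

Take $F=$ (open red) and $F'=$ (open blue, open red, close blue). They give the matrix $\left(\begin{smallmatrix}1&p\\p&p\end{smallmatrix}\right)$, so $0\le p\le1$. We may now assume $p>0$ and put $\delta=p^{-1/2}\ge1$.

*Recovering the Temperley–Lieb form.—*For each chord, connect the gap after either endpoint to the gap before the other. As in Section IV, a diagram with $m$ chords then has $\ell$ loops, where
$$p^{g}=\delta^{\ell-m-1}.\tag{8}$$

In a half diagram some strands have loose ends. There is one at the initial gap and one at the current gap, which we call the *head*. Each open chord has two more: an outer end from the gap before it was opened, and an inner end from the gap after. Arrange the loose ends in a row, numbered from $0$:

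- the initial end;
- the (outer, inner) ends of the open red chords, oldest first;
- the head;
- the (inner, outer) ends of the open blue chords, newest first.

The strands pair up this row, and the head is at an odd position. Following the strands gives three rules.

1. Opening a red chord inserts an adjacent linked pair just to the right of the head's old position. Opening a blue chord inserts one just to its left.
2. Opening a blue chord and then closing a red one leaves the pairing unchanged and moves the head two places left. Indeed, the closing move joins the inner red end to the newly inserted pair, which merely prolongs that strand. The outer red end becomes the head.
3. Symmetrically, opening a red chord and then closing a blue one moves the head two places right.

By rules 2 and 3 the head can visit every odd position. By rule 1 an adjacent pair can therefore be inserted anywhere to the right of position $0$. Every noncrossing pairing of at least four points has an adjacent pair that avoids position $0$. By induction from the empty half diagram, each noncrossing pairing $\rho$ of $2k+2$ points arises from some $F_\rho$. We finish by moving the head to the right end, so that all $k$ open chords are red.

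Forming $F_\rho F_{\rho'}^*$ joins equal positions of the two rows. Let $\ell(\rho,\rho')$ be the number of loops so created. The chords and loops closed within one half contribute a positive factor $c_\rho$, so Eq. 8 gives
$$p^{\,g(F_\rho F_{\rho'}^*)}=c_\rho\,c_{\rho'}\,\delta^{\ell(\rho,\rho')-k-1}.$$
By Eq. 7, the Temperley–Lieb Gram matrix $(\delta^{\ell(\rho,\rho')})$ is positive semidefinite for every $k$.

The last step is due to Jones and Wenzl [14]. If $p\notin\mathcal J$, then $\delta=2\cos\theta$ with $\frac\pi{h+1}<\theta<\frac\pi h$ for some $h\ge3$. The Jones–Wenzl idempotent on $h$ strands then exists, and is a real combination of noncrossing pairings of $2h$ points. Its squared length in this Gram form is $\sin((h+1)\theta)/\sin\theta<0$, a contradiction. ∎

## VI. Which atoms survive.

Since $H_1^2=H_2^2=1$, the eigenvalues $-2,0,2$ come from the four common eigenspaces of $H_1$ and $H_2$. Two of these give $0$. Eq. 3 is invariant under either sign change, so all four have the same mass. It suffices to find the mass of the common $+1$ eigenspace $E$. At $p=0$ the sum has the arcsine law, so assume $p>0$.

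We use the path model with $\delta=p^{-1/2}$. Vertex $j$ carries a space $V_j$, with $V_0=V_h=0$. It also carries a Haar subspace $R_j\subset V_{j-1}\oplus V_{j+1}$ of half the dimension, namely the $+1$ eigenspace of the term acting there. A vector in $E$ is a sequence $\phi_j\in V_j\otimes V_{j+1}$ with
$$(\phi_{j-1},\phi_j)\in R_j\otimes V_j\quad\text{at every vertex }j,\tag{9}$$
tensor factors being reordered as needed. Related rank problems for qudits at finite size are treated in [15].

*Counting in the limit.—*A limiting atom can be heavier than the multiplicities at finite $n$, so we count dimensions after taking the limit. Fix a realization for which all the almost sure limits used below hold. Form the tracial ultraproducts, with trace $\operatorname{Tr}/n$, of the matrix algebras on the even $V_j$ and on the odd $V_j$. For $h=\infty$ use the completed increasing union of finite corners. The traces in Section IV factor, so in the tensor product of these two von Neumann algebras $H_1,H_2$ satisfy Eq. 3 at every edge.

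Now "subspace" means projection, "dimension" means trace, and "linear map" means affiliated operator. The operators affiliated with a finite von Neumann algebra form a regular ring, so kernels, images and complements obey the usual dimension formulas [16]. Direct sum decompositions pass to tensor products, where dimensions multiply. Independently rotated data become free [13]. Free subspaces are in general position, meaning that their intersection has the least possible dimension.

*Solving from the left.—*Fix $c\le h/2$. For $j\le c$ we have $w_{j-1}\le\dim R_j\le w_{j+1}$. By general position, $R_j$ projects onto $V_{j-1}$ and injectively into $V_{j+1}$.

A *chain* from $a$ to $b\le c+1$ is a sequence $x_a,x_{a+2},\dots,x_b$ with $(x_{j-1},x_{j+1})\in R_j$. Any $x_a$ can start a chain, and $x_b$ determines the chain. Let $D_a^b\subset V_b$ be the space of final values, and $K_a^b$ the subspace coming from $x_a=0$. The step through $R_j$ adds $(w_{j+1}-w_{j-1})/2$ dimensions, so
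$$\dim D_a^b=\tfrac12(w_b+w_a),\qquad\dim K_a^b=\tfrac12(w_b-w_a).\tag{10}$$
Truncating chains, or extending them by zeros, shows that these spaces form a flag
$$K_b^b\subset K_{b-2}^b\subset\dots\subset D_{b-2}^b\subset D_b^b .$$

For $1\le a\le c$, take any chain from $a$, and a chain from $a-1$ with $x_{a-1}=0$. Put $\phi_j=x_j\otimes x_{j+1}$ for $a\le j\le c$, and $\phi_j=0$ for $j<a$. This solves Eq. 9 at the vertices $1,\dots,c$. We call it a solution of type $a$.

These solutions span all solutions at those vertices. Indeed, if $\phi_j=0$ for $j<a$, then Eq. 9 forces $\phi_a\in V_a\otimes K_{a-1}^{a+1}$. We can cancel $\phi_a$ by solutions of type $a$ and proceed to $a+1$.

*Finite $h$.—*Take $c=\lfloor h/2\rfloor$ and repeat the construction from the right end. This gives right types $b=c+1,\dots,h-1$. By injectivity on both sides, a vector in $E$ is determined by $\phi_c$. Thus $E$ is isomorphic to the intersection, in $V_c\otimes V_{c+1}$, of the values of left and right solutions.

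For $j=c,c+1$, the left and right flags of $V_j$ come from independent data, each invariant under rotations of $V_j$. They are therefore in general position. Two finite flags are always split by a common direct sum decomposition, whose dimensions are fixed by those of the pairwise intersections. Hence we may count dimensions by picturing $V_j$ as $[-w_j,w_j]$ with half of Lebesgue measure. The left flag consists of initial segments and the right flag of final segments.

In $V_c\otimes V_{c+1}$, let $s$ be the coordinate of the factor with the parity of $a$, and $t$ the other coordinate. By Eq. 10, left type $a$ fills the region
$$s\le w_a,\qquad t\le-w_{a-1}.$$
A right type $b$ of the same parity has $t\ge w_{b+1}\ge0$, so the overlap is null. A right type of the opposite parity fills $s\ge w_{b+1}$, $t\ge-w_b$. The overlap is then
$$[w_{b+1},w_a]\times[-w_b,-w_{a-1}].$$

We have $w_j=w_{h-j}$, and $w_j$ increases strictly for $j\le h/2$. So this rectangle has positive area exactly when $a+b=h$. Opposite parity then forces $h$ to be odd, and $E=0$ for even $h$.

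For odd $h$ the rectangles have disjoint interiors, and $w_c=w_{c+1}$. Using Eq. 2,
$$\dim E=\frac14\sum_{a=1}^{c}(w_a-w_{a-1})^2=\frac18\sum_{a=1}^h(w_a-w_{a-1})^2=\frac{2-\delta}8\sum_jw_j^2 .$$
The total dimension is $\sum_jw_jw_{j+1}=\frac\delta2\sum_jw_j^2$. The mass of $E$ is therefore $(2-\delta)/(4\delta)=(2\sqrt p-1)/4$.

*Infinite $h$.—*It suffices to show $\Pi_1E=0$, where $\Pi_c$ projects on $V_c\otimes V_{c+1}$. Let $S_b=D_1^b$ for odd $b$ and $S_b=D_0^b$ for even $b$, and write $s_b=\dim S_b$. Define $T_b$ on $V_b$ as follows. It sends $x_b\in S_b$ to the entry $x_1$ or $x_2$ of its chain, and it vanishes on $S_b^\perp$. Every solution satisfies
$$\phi_1=(T_c\otimes T_{c+1})\phi_c.\tag{11}$$
For type $1$ this is the definition of $T_b$. For type $a\ge2$ both sides vanish, because the chain with $x_{a-1}=0$ extends to the left by zeros.

We have $T_{b+2}=T_bG_b$, where $G_b$ is the map with graph $R_{b+1}\cap(S_b\oplus V_{b+2})$, extended by zero. At finite $n$, given the earlier $R_j$, this graph is a Haar subspace of $S_b\oplus V_{b+2}$. It is thus the range of a complex Gaussian matrix $\binom XY$, and $G_b=X(Y^*Y)^{-1}Y^*$. Its limit is the graph just defined, since it is contained in that graph and has the same dimension.

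Because $s_{b+2}<w_{b+2}$, the norm of $G_b$ stays bounded almost surely. The first inverse moment of the Marchenko–Pastur law gives
$$\|T_{b+2}\|_2^2=\frac{s_{b+2}}{w_{b+2}-s_{b+2}}\,\|T_b\|_2^2 .$$
By Eq. 10 the ratio is $1$ for even $b$. For odd $b$ it is $(w_{b+2}+1)/(w_{b+2}-1)\le(b+3)/(b+1)$. Starting from $\|T_1\|_2^2=1$ and $\|T_2\|_2^2=\delta/2$, we obtain
$$C_c:=\|T_c\otimes T_{c+1}\|_2^2\le\delta(c+2)/4 .$$

Average Eq. 11 over $c\le m$ with weights $\alpha_c$ proportional to $1/C_c$. The $\Pi_c$ are mutually orthogonal, so
$$\|\Pi_1E\|_2^2\le\Big\|\sum_{c\le m}\alpha_c(T_c\otimes T_{c+1})\Pi_c\Big\|_2^2=\Big(\sum_{c\le m}C_c^{-1}\Big)^{-1}.$$
The right side tends to zero as $m\to\infty$. ∎

## VII. Accuracy of the chord.

For two terms, let $m_k(p)$ be the $k$-th moment of $H_1+H_2$ under Eq. 3. Write $\kappa_j,\kappa_j'$ for the free cumulants of the two laws, and assume that both variances are nonzero. In the limit, the isotropic and classical moments are $m_k(0)$ and $m_k(1)$. Since $m_4(p)=m_4(0)+2p\kappa_2\kappa_2'$, the weight fitted in Eq. 1 is $p$ itself. IE therefore replaces the polynomial $m_k$ by its chord over $[0,1]$.

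**(Chord Corollary)** *For two terms in this limit, IE is exact through the fifth moment and exceeds the sixth by $2p(1-p)\kappa_3\kappa_3'$. If $\kappa_3=\kappa_3'=0$, it is exact through the seventh.*

*Proof.* Only partitions of genus at least two contribute to the error. Singletons do not affect the genus, and two blocks that alternate in $2s$ cyclic runs have genus $s-1$. With at most six points, genus two requires exactly two blocks, by the definition of $g$. These must be two alternating triples, which can be coloured in two ways.

With seven points, genus two allows at most three blocks. If none has size three, the sizes are $(7)$, $(1,6)$, $(2,5)$, $(1,1,5)$ or $(1,2,4)$. Each of these has genus at most one. ∎

In this regime the corollary accounts for part of the accuracy beyond four moments observed in [1]. The count of seven is sharp. For the example of Section I, $\kappa_2=1$ and $\kappa_4=-1$, and Eq. 3 gives $\tau((H_1H_2)^2)=p$ and $\tau((H_1H_2)^4)=p^3$. Hence $m_8=70+56p+2p^3$, while IE gives $70+58p$.

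## VIII. Outlook.

The quantized number is the slider of a single overlap. In a chain of $M$ terms with equal variances and equal overlaps $p$, the fourth moment in Eq. 3 gives the fitted odd–even weight
$$1-\frac{(1-p)(M-1)}{\lfloor M/2\rfloor\lceil M/2\rceil}.$$
This weight need not lie in $\mathcal J$, and it tends to one as in [1]. We make no quantization claim for private spaces of finite size.

Our converse uses all mixed moments. We have not proved that positivity of the DOS of $H_1+H_2$ alone, for all pairs of laws, forces $p\in\mathcal J$. The dependence of the atoms on the parity of $h$ suggests that it does.
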